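# A Cube-Root Limit on Boundary Hiding for Sign-based Latent Watermarks with Stateless Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-based latent watermarks place a codeword in the signs of a Gaussian starting point in $\mathbb R^d$ and draw the magnitudes afresh. Lee, Fang, Wang and Chang protect such watermarks with a secret rotation, and ask whether protection is possible once the adversary sees detector verdicts. Later defenses achieve this by replacing the sampler. We determine how far one can go by replacing only the detector, assuming it is stateless. The answer is of order $(d/\log d)^{1/3}$ adaptive batches of polynomially many queries.

Given any constant multiple of this number of batches, one polynomial-time attack works against *every* code and *every* stateless detector. It matches the success rate of whitenoise of any fixed angle $\theta\le\pi/2$ up to $o(1)$, at relative distortion $\theta^{3/2}/\sqrt2+o(1)$. Conversely, assuming an ideal pseudorandom code of suitable radius, for any $\theta<\pi/4$ and any $R=o((d/\log d)^{1/3})$ we construct a detector against which whitenoise and efficient $R$-batch adversaries have the same removal angle $\theta$. The results are asymptotic and use a real-arithmetic model of computation.

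## 1 Introduction

A latent diffusion model turns a Gaussian starting point into an image. The PRC watermark [5] draws the magnitudes of this point at random and takes its signs from a pseudorandom code (PRC) [4]. Lee, Fang, Wang and Chang [1] showed that the watermark is cheap to remove, since small coordinates are cheap to flip. Their defense applies a secret rotation, so that the adversary cannot tell which coordinates are small. Their adversary never sees a verdict of the detector. They hypothesized that verdicts leak the rotation, and asked whether further protection is possible.

Lee and Chang have since made progress on both points. In [2], they describe an attack by independent component analysis that uses one batch of queries to the Hamming-distance detector. They also give a new sampler that is secure against one batch, up to a factor $\sqrt2$ in the $\ell_2$ budget. In [3], they obtain security against fully adaptive queries by deriving the magnitudes from a seed that the detector recovers.

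Both defenses change the sampler, so neither applies to images that have already been released. For those images the provider controls only the detector. This still leaves much freedom: the detector could use soft decisions, random thresholds, or any other rule. An attack on the Hamming detector does not exclude these repairs. We therefore ask how much detector access the *best* detector for the sampler of [1] can withstand.

### Contributions

1. **An attack on every stateless detector (Theorem 1).** For any constant $\kappa>0$, an efficient adversary with $\kappa(d/\log d)^{1/3}$ batches reproduces the success rate of whitenoise of angle $\theta$, up to $o(1)$, at distortion $(1+o(1))\theta^{3/2}\sqrt{d/2}$. Whitenoise itself costs about $\theta\sqrt d$. The attack is stealthy, and it applies to any sign-based sampler with fresh magnitudes.
2. **A matching defense (Theorem 2).** Keep the sampler of [1], instantiated with an ideal PRC of radius $\delta<1/4$, and let $\theta<\pi\delta$. For $R=o((d/\log d)^{1/3})$, a deterministic stateless detector forces efficient $R$-batch adversaries to use the whitenoise angle $\theta$, up to $o(1)$.
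3. **The known boundary attack (Section 7.1).** We prove the hypothesis of [1] for the idealized Hamming detector at its critical noise level, when the oracle shows both the original and the noisy latent. The detector of Theorem 2 resists this attack.

The first two results agree even in the logarithmic factor (Corollary 3). They also show that a change of sampler, as in [3], is necessary if a stateless detector is to match whitenoise under fully adaptive queries.

## 2 Background and Notations

### 2.1 Conventions

The dimension $d$ is the security parameter. We write $\varphi,\Phi$ for the standard normal density and distribution function, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. We set $\operatorname{sign}(0)=1$ and $\angle(x,0)=\pi/2$.

As in the security analysis of [1], inversion is exact and algorithms compute with real numbers. We allow Gaussian sampling, eigendecomposition, and evaluation of explicit one-dimensional functions and their inverses as exact polynomial-time operations. "Ppt" means probabilistic polynomial time in this model.

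We use two standard facts.

* **Weyl and Davis–Kahan.** Let $A,B$ be symmetric. Suppose $B$ has a unit eigenvector $t$ whose eigenvalue is at distance at least $\alpha$ from the other $d-1$, and $\|A-B\|\le\alpha/4$. Then $A$ has a simple eigenvalue with a unit eigenvector within $O(\|A-B\|/\alpha)$ of $t$.
* **Dvoretzky–Kiefer–Wolfowitz (DKW).** Take $m$ independent uniform points on a circle. Except with probability $2e^{-m\epsilon^2/2}$, the fraction lying in every arc is within $\epsilon$ of the arc's normalized length.

### 2.2 Ideal Pseudorandom Codes

Only the defense needs a cryptographic assumption. We use a PRC with one fixed message. It is *ideal with radius $\delta$* if no ppt algorithm can distinguish its keyed encoder and decoder, with non-negligible advantage, from the following pair.

* The encoder returns a uniform word in $\{\pm1\}^d$ and stores it.
* The decoder accepts exactly the words within Hamming distance $\delta d$ of a stored word.

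Such codes exist for every $\delta<1/4$, assuming $2^{O(\sqrt n)}$-hardness of LPN [7, Corollary 5].

## 3 Formulation

### 3.1 Sign Samplers and Detectors

The key of a *sign sampler* fixes an orthonormal basis $t_1,\dots,t_d$, called the *axes*, and a distribution $\mu$ on $\{\pm1\}^d$. Each call independently draws $b\sim\mu$ and $z\sim\mathcal N(0,I)$, and outputs
$$s=\sum_i b_i|z_i|\,t_i .$$
The sampler of [1] has Haar-random axes and takes $b$ from a PRC. The PRC watermark [5], and Gaussian Shading [6] with one bit per coordinate, use the standard basis.

A *stateless detector* accepts an input $y$ with a probability that depends only on $y$ and the key, using fresh coins each time. It may be inefficient. Our attack analysis also allows it to be told the codeword $b$ from which $y$ was derived. For a fixed key, we write its acceptance probability as $D(b,y)$.

### 3.2 Threat Setting

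An *$R$-batch adversary* is a ppt algorithm that receives a fresh target $s$ and has access to the sampler. Up to $R$ times, it submits a list of points and receives their verdicts. Each list may depend on all earlier answers. It then outputs $\tilde s$, which it wants the detector to reject.

*Whitenoise of angle $\theta\in(0,\pi/2]$* outputs $\cos\theta\,s+\sin\theta\,\xi$ with $\xi\sim\mathcal N(0,I)$. This is additive noise rescaled to preserve variance. Its angle to $s$ concentrates at $\theta$, and its distortion at $2\sin(\theta/2)\sqrt d$. Following [3], we compare attacks by angle.

**Definition.** A detector is *$R$-secure at angle $\theta$* if, for every sufficiently small constant $\epsilon>0$:

1. it rejects whitenoise of angle $\theta+\epsilon$ except with negligible probability;
2. every $R$-batch adversary has negligible probability of outputting a rejected $\tilde s$ with $\angle(s,\tilde s)\le\theta-\epsilon$.

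We call an attack *stealthy* if its map $s\mapsto\tilde s$ preserves $\mathcal N(0,I)$.

## 4 Proposed Attack

An unknown detector may ignore most axes on most inputs, so we cannot expect to learn all of them. Instead, we start from whitenoise and slowly lower its level. Whenever an axis begins to affect the acceptance probability, we learn it and freeze the noise along it. The acceptance probability thus barely changes. At the end, the unknown axes carry little noise, and noise along the known axes can be imitated cheaply.

Fix $\theta\in(0,\pi/2]$ and put $\theta_1=\theta^{3/2}/\sqrt2<\theta$. In this section the key and the detector are fixed. Implied constants do not depend on either.

### 4.1 Probes and Leakage

Call a symmetric matrix $C$ *admissible* if $0\preceq C\preceq(\cos\theta_1)I$. A *$C$-probe* is a triple $(s,y,L)$, where $s$ is a fresh sample, $y\sim\mathcal N(Cs,I-C^2)$, and $L\in\{0,1\}$ is the verdict on $y$. Let $a(C)=\mathbb E L$. Whitenoise of angle $\theta$ is the case $C=(\cos\theta)I$.

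Let $\gamma=\gamma_C$ be the centered Gaussian density on pairs $(s,y)$ with covariance $\left(\begin{smallmatrix}I&C\\C&I\end{smallmatrix}\right)$. For a polynomial $f$, define
$$\Lambda(f)=\mathbb E[L\,f(s,y)]=\int F f\gamma,\qquad F(s,y)=2^d\mu(b)D(b,y),$$
where $b_i=\operatorname{sign}\langle t_i,s\rangle$. The attack exploits the fact that $F$ depends on $s$ only through these signs.

Define the matrix $J=J(C)$ and the *leakage* $\ell_i$ of axis $i$ by
$$J_{kl}=\int F\,\partial_{s_k}\partial_{y_l}\gamma,\qquad \ell_i=\|J^\top t_i\| .$$
For symmetric $P$, Plackett's identity [16] states that $\frac{d}{du}\gamma_{C+uP}=\sum_{k,l}P_{kl}\,\partial_{s_k}\partial_{y_l}\gamma_{C+uP}$. It follows by differentiating the characteristic function. For an orthogonal projector $P$, along admissible matrices we obtain
$$\frac{d}{du}a(C+uP)=\operatorname{tr}\big(PJ(C+uP)\big),\qquad \frac{d^2}{du^2}a(C+uP)=O(d^4),\qquad \|J\|=O(d). \tag{1}$$
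For the two bounds, a $k$-fold derivative of $\gamma$ in unit directions is $O(1+\|(s,y)\|^k)\gamma$, and $\mathbb E\|(s,y)\|^k=O(d^{k/2})$. In an eigenbasis of $P$, the second derivative has at most $d^2$ terms with $k=4$.

### 4.2 Recovering the Axes That Leak

Let $\mathcal P_k$ be the polynomials in $(s,y)$ of degree at most $k$, with the norm of $L^2(\mathcal N(0,I_{2d}))$. For a matrix $A$, define
$$X_Af=-\gamma^{-1}\operatorname{div}_s(f\gamma\,As).$$
This operator raises degree by at most two, and it can be computed without the key. Let $M(A)$ be the linear functional $f\mapsto\Lambda(X_Af)$ on $\mathcal P_8$.

In the analysis, coordinates, matrix entries and the word "diagonal" refer to the secret basis. We write $E_{kl}=t_kt_l^\top$.

**Lemma 1.** If $A$ is diagonal, then $M(A)=0$. For every $A$ and all $i\ne j$, we have $\|M(A)\|\ge c\,|A_{ij}|\,\ell_i$, where $c>0$ depends only on $\theta$.

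*Proof.* Let $\partial_k^*f=-\gamma^{-1}\partial_{s_k}(f\gamma)$, and let $s_l$ also denote multiplication by $s_l$. The $\partial_k^*$ commute with each other, and
$$s_l\partial_k^*=\partial_k^*s_l+\mathbf 1_{k=l}.$$
Since $X_A=\sum_{k,l}A_{kl}\partial_k^*s_l$, these relations give $[X_A,X_B]=X_{[A,B]}$.

Put $H_i=X_{E_{ii}}=\partial_i^*s_i$. Then
$$\Lambda(H_if)=-\int F\,\partial_{s_i}(s_if\gamma)=0 .$$
Indeed, as a function of $s_i$, $F$ is constant on each half-line, and $s_if\gamma$ vanishes at both ends of each half-line. This proves the first claim.

It follows that $\Lambda X_AH_i=\Lambda X_{[A,E_{ii}]}$. Thus composing on the right with $H_i$ multiplies the entry $A_{kl}$ by $\mathbf 1_{l=i}-\mathbf 1_{k=i}$. Composing with $H_iH_j(H_i-1)$ therefore doubles $A_{ij}$ and annihilates every other entry. For any polynomial $h$,
$$\Lambda\big(X_AH_iH_j(H_i-1)\partial_j^*h\big)=2A_{ij}\Lambda(\partial_i^*s_j\partial_j^*h)=2A_{ij}\Lambda(\partial_i^*h),$$
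where the last step uses $\partial_i^*s_j\partial_j^*=H_j\partial_i^*+\partial_i^*$.

Choose a unit vector $w$ with $t_i^\top Jw=\ell_i$, and take the linear form $h=-\langle w,\nabla_y\log\gamma\rangle$. Then $\Lambda(\partial_i^*h)=\ell_i$. The polynomial $H_iH_j(H_i-1)\partial_j^*h$ has degree at most 8.

It remains to see that this polynomial has norm $O(1)$. The inverse covariance of $\gamma$ has norm $O(1)$. By the Hermite recurrences, differentiation in a unit direction and multiplication by a unit linear form both have norm $O(1)$ on polynomials of bounded degree. ∎

By the *moments at $C$* we mean the values of $\Lambda$ on the Hermite basis of $\mathcal P_{10}$ in public coordinates. There are polynomially many. They determine $M$ and $J$ linearly, with errors amplified by at most $d^{O(1)}$.

**Lemma 2.** Let $\tau,\eta\in(0,1)$. There is a ppt algorithm that takes $C$ and the moments at $C$ to accuracy $(\tau\eta/d)^{O(1)}$, and outputs orthonormal vectors such that, with probability at least $1-\eta$:

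1. each output is within $\eta$ of some $\pm t_i$;
2. for each $i$ with $\ell_i\ge\tau$, some output is within $\eta$ of $\pm t_i$.

*Proof.* Let $\alpha=(\tau\eta/d)^{c_1}$ for a large constant $c_1$. Below, $\lesssim$ hides a power of $d$ that is independent of $c_1$. Restrict $M$ to symmetric matrices with the Frobenius norm. Compute estimates satisfying $\|\hat M-M\|\le\alpha^8$ and $\|\hat J-J\|\le\alpha$.

Let $\Pi$ project onto the span of the right singular vectors of $\hat M$ with singular value at most $\alpha^4$. Draw a standard Gaussian element $G$ of the space of symmetric matrices. Compute an orthonormal eigenbasis of $A=\Pi G$, and output those eigenvectors $v$ with $\|\hat J^\top v\|\ge\tau/2$.

Except with probability $\alpha$, we have $\|G\|_F\le d/\alpha$, and hence $\|M(A)\|\le2\alpha^4\|G\|_F\lesssim\alpha^3$. Call $i$ *visible* if $\ell_i\ge\alpha$, and fix a visible $i$. Lemma 1 gives
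$$|A_{ij}|\lesssim\alpha^2\quad(j\ne i),\qquad \|E_{ii}-\Pi E_{ii}\|_F\le\|\hat M(E_{ii})\|/\alpha^4\le\alpha^4 .$$

Write $G=G_{ii}E_{ii}+G'$, where $G_{ii}\sim\mathcal N(0,1)$ is independent of $G'$. Obtain $B$ from $G_{ii}E_{ii}+\Pi G'$ by zeroing the off-diagonal entries of row and column $i$. The last display gives $\|A-B\|\lesssim\alpha^2$.

The vector $t_i$ is an eigenvector of $B$ with eigenvalue $G_{ii}+(\Pi G')_{ii}$. The other eigenvalues depend only on $G'$. The gap is therefore at least $\alpha$, except with probability $d\alpha$. By Davis–Kahan, the eigenbasis contains a vector $v$ at distance $\lesssim\alpha$ from $\pm t_i$. For this vector, $\big|\|\hat J^\top v\|-\ell_i\big|\lesssim\alpha$.

This holds for all visible $i$, except with total probability $(d^2+1)\alpha$. Any other vector $v$ of the eigenbasis is orthogonal to those just found, so $|\langle v,t_i\rangle|\lesssim\alpha$ for all visible $i$. Hence
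$$\|\hat J^\top v\|\le\alpha+\sum_i|\langle v,t_i\rangle|\,\ell_i\lesssim\alpha ,$$
and $v$ is discarded. A large enough $c_1$ gives both claims. ∎

Lemma 2 holds for every admissible $C$, diagonal or not. Errors in axes learned earlier therefore do not accumulate in axes learned later.

### 4.3 Reusing a Batch

Asking a new batch after each discovery could take $d$ batches. We avoid this by reweighting probes that were made at a nearby matrix.

**Lemma 3.** There is a constant $c_0=c_0(\theta)>0$ such that the following holds for every constant $\lambda$. Let $C,\tilde C$ be commuting admissible matrices, and put $Z=\tilde C-C$. Suppose that $\|Z\|\le c_0$, that $\|Z\|_F^2\le\lambda\log d$, and that $\|Z-Z^*\|\le1/d$ for some diagonal $Z^*$. Then polynomially many $\tilde C$-probes give the moments at $C$ with any prescribed inverse-polynomial accuracy and failure probability.

*Proof.* The weight $W=\gamma_C/\gamma_{\tilde C}$ is the ratio of the two conditional densities of $y$ given $s$. So $WLf$, evaluated on a $\tilde C$-probe, is an unbiased estimate of $\Lambda(f)$ at $C$.

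For the densities $q_0,q_1$ of $\mathcal N(m_0,\sigma^2)$ and $\mathcal N(m_1,r\sigma^2)$, with $r<4/3$,
$$\int \frac{q_1^4}{q_0^3}=r^{-3/2}(4-3r)^{-1/2}\exp\frac{6(m_1-m_0)^2}{\sigma^2(4-3r)} .$$
Near $r=1$, the prefactor is $\exp O((r-1)^2)$. Apply the formula in a common eigenbasis of $C$ and $\tilde C$. For small $c_0$ and some $c_2=c_2(\theta)$, we get
$$\mathbb E[W^4\mid s]\le\exp\big(c_2\|Z\|_F^2+c_2\|Zs\|^2\big).$$
Whatever the codeword is, $\|Zs\|^2\le2\sum_i\big((Z^*_{ii})^2+d^{-2}\big)z_i^2$. Also, $\mathbb Ee^{xz_i^2}\le e^{2x}$ for $0\le x\le1/4$. For small $c_0$, it follows that
$$\mathbb EW^4\le\exp O(\|Z\|_F^2+1)=d^{O(1)} .$$
Each basis polynomial has $\mathbb Ef^4=d^{O(1)}$. By Cauchy–Schwarz, $WLf$ has polynomial variance. Chebyshev's inequality and a union bound finish the proof. ∎

### 4.4 Imitating Noise on a Known Axis

The detector does not know the original magnitudes. An attack thus only has to reproduce the distribution of a noisy coordinate given its original *sign*.

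For independent standard normals $z,\xi$, let $\Phi_\psi$ be the distribution function of $\cos\psi\,|z|+\sin\psi\,\xi$. Define the odd map
$$\Gamma_\psi(x)=\operatorname{sign}(x)\,\Phi_\psi^{-1}\big(\Phi_0(|x|)\big)\qquad(x\neq0).$$
Conditioned on $\operatorname{sign}(z)$, the variables $\Gamma_\psi(z)$ and $\cos\psi\,z+\sin\psi\,\xi$ have the same distribution. In particular, $\Gamma_\psi(z)$ is standard normal.

**Lemma 4.** For $0<\psi\le\pi/2$, we have $\mathbb E(\Gamma_\psi(z)-z)^2\le\psi^3/2$.

*Proof.* Put $c=\cot\psi$, $y=\cos\psi\,|z|+\sin\psi\,\xi$ and $u=\sin\psi\,|z|-\cos\psi\,\xi$. Then $(y,u)$ is a standard Gaussian pair conditioned on $u>-cy$. So $y$ has density $2\Phi(cy)\varphi(y)$, and $\mathbb E[u\mid y]=\varphi(cy)/\Phi(cy)$.

Differentiating under the integral gives $\partial_\psi\Phi_\psi(y)=2\varphi(cy)\varphi(y)$. As $\psi$ grows, the quantile located at $y$ therefore moves with velocity $-\varphi(cy)/\Phi(cy)$. The mean squared velocity is
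$$V(\psi)=\int\frac{2\varphi(cy)^2}{\Phi(cy)}\varphi(y)\,dy .$$

We bound $V$ in two ways. Jensen's inequality gives $V(\psi)\le\mathbb Eu^2=1$. Next, integration by parts gives $\int\varphi^2/\Phi=\mathbb E[z\log\Phi(z)]$. This is at most 1, because $\log\Phi(z)$ has variance 1. Bounding $\varphi(y)$ by $\varphi(0)$ now gives $V(\psi)\le\sqrt{2/\pi}\tan\psi$.

The tangent is convex and $\sqrt{2/\pi}\tan(8/9)<1$. The two bounds therefore imply $V(\psi)\le9\psi/8$. By Minkowski's inequality,
$$\big(\mathbb E(\Gamma_\psi(z)-z)^2\big)^{1/2}\le\int_0^\psi\sqrt{9x/8}\,dx=\psi^{3/2}/\sqrt2 .\qquad∎$$

### 4.5 Removal Attack

Given $\kappa>0$, set
$$\lambda=8/\kappa^3,\quad K=d^5,\quad \beta=(\cos\theta_1-\cos\theta)/K,\quad \tau=d^{-2},\quad \eta=d^{-7}.$$
Let $N$ be a polynomial large enough for Lemma 3 to supply the accuracy required by Lemma 2, with failure probability at most $\eta$.

**Learning phase.** Start with an empty list $\mathcal V$ and $C_0=(\cos\theta)I$. For $k=0,\dots,K-1$, do the following.

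1. Open a new batch if $k=0$, or $\|\tilde C_k-C_k\|>c_0$, or $\|\tilde C_k-C_k\|_F^2>\lambda\log d$. To open a batch, let $P$ project onto $\mathcal V^\perp$. For every $k\le j<K$, redefine $\tilde C_j=C_k+(j-k)\beta P$ and obtain $N$ fresh $\tilde C_j$-probes, reserved for step $j$.
2. Estimate the moments at $C_k$ from the current batch's probes for step $k$, and run Lemma 2. Append each output to $\mathcal V$, unless its inner product with a listed vector has absolute value at least $1/2$.
3. Let $P_k$ project onto $\mathcal V^\perp$, and set $C_{k+1}=C_k+\beta P_k$.

The projectors are nested, so all these matrices commute, and every $C_k$ and $\tilde C_k$ is admissible.

**Removal phase.** Apply Gram–Schmidt to $\mathcal V$ in order, obtaining $v_1,\dots,v_m$. Each $v_j$ is an eigenvector of $C_K$, with eigenvalue $\cos\psi_j$ for some $\psi_j\in[\theta_1,\theta]$. On $\mathcal V^\perp$, the matrix $C_K$ acts as $\cos\theta_1$. Given the target $s$, draw $\xi\sim\mathcal N(0,I)$ and output
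$$\tilde s=\sum_{j\le m}\Gamma_{\psi_j}(\langle v_j,s\rangle)\,v_j+P_{K-1}(\cos\theta_1\,s+\sin\theta_1\,\xi).$$

**Theorem 1.** Fix $\theta\in(0,\pi/2]$ and $\kappa>0$. The attack is ppt and stealthy, and for large $d$ it uses at most $\kappa(d/\log d)^{1/3}$ batches. For every sign sampler, every key and every stateless detector:

1. the acceptance probabilities of $\tilde s$ and of whitenoise of angle $\theta$ differ by $o(1)$;
2. with probability $1-o(1)$, we have $\|\tilde s-s\|\le(1+o(1))\,\theta^{3/2}\sqrt{d/2}$.

The $o(1)$ terms are uniform over samplers, keys and detectors.

*Proof.* The running time is polynomial. The removal map acts coordinatewise in an orthonormal basis and preserves the standard normal law in each coordinate, so it is stealthy.

*Number of batches.* Suppose batch $r$ is opened at step $k$, with projector $P$, and is replaced at step $k'$. Let $u_r=(k'-k)\beta$, and let $m_r$ be the growth of $\dim\operatorname{span}\mathcal V$ during steps $k,\dots,k'-1$. Then
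$$\tilde C_{k'}-C_{k'}=\beta\sum_{k\le j<k'}(P-P_j)$$
has rank at most $m_r$ and norm at most $u_r$. Replacement therefore implies $u_r>c_0$ or $m_ru_r^2>\lambda\log d$.

We have $\sum u_r\le1$ and $\sum m_r\le d$. The first case occurs at most $1/c_0$ times. If the second occurs $R'$ times, Hölder's inequality gives
$$R'(\lambda\log d)^{1/3}\le\sum_r m_r^{1/3}u_r^{2/3}\le d^{1/3}. \tag{2}$$
The total is at most $\frac\kappa2(d/\log d)^{1/3}+1/c_0+1$.

*All steps succeed.* Suppose the conclusions of Lemma 2 have held so far. The listed vectors are then within $\eta$ of distinct axes, up to sign. Relabel the axes and their signs so that the $j$-th listed vector is within $\eta$ of $t_j$.

Every unit vector in $\operatorname{span}(t_1,\dots,t_j)$ is within $\sqrt d\,\eta$ of the span of the first $j$ listed vectors. The two spans have equal dimension, so
$$\text{their projectors differ by at most }\sqrt d\,\eta\text{ in operator norm.} \tag{3}$$
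Thus $\tilde C_k-C_k$ is within $2\sqrt d\,\eta\le1/d$ of a diagonal matrix. Step 1 enforces the other hypotheses of Lemma 3.

The probes reserved for step $k$ have not been examined before. Conditioned on the examined history, they are independent $\tilde C_k$-probes. Step $k$ therefore fails with probability at most $2\eta$. All steps succeed except with probability $2K\eta=o(1)$, and we condition on such a run.

*The acceptance probability is preserved.* After step $k$, every unlisted axis has leakage below $\tau$ at $C_k$. By (1) and (3),
$$|\operatorname{tr}(P_kJ(C_k))|\le d\tau+d\cdot\sqrt d\,\eta\cdot O(d)=O(1/d).$$
Taylor's theorem and (1) give $|a(C_{k+1})-a(C_k)|=O(\beta/d+\beta^2d^4)$. Summing over $k$,
$$|a(C_K)-a(C_0)|=O(1/d). \tag{4}$$

*The output imitates a $C_K$-probe.* Continue Gram–Schmidt with $t_{m+1},\dots,t_d$ to get a basis $v_1,\dots,v_d$. Statement (3) also applies to this extended list. Subtracting consecutive projectors gives $\|v_jv_j^\top-t_jt_j^\top\|\le2\sqrt d\,\eta$. Hence $\|v_j-t_j\|\le3\sqrt d\,\eta$ after a choice of signs, which does not affect $\tilde s$.

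Condition on the target's codeword $b$, and let $s'=\sum_jb_j|z_j|v_j$. Both $s$ and $s'$ are standard Gaussians conditioned on an orthant of measure $2^{-d}$. Their total variation distance is the probability that $s$ lies outside the orthant of $s'$. This is at most
$$\mathbb P\big[\exists j:\ |z_j|\le3\sqrt d\,\eta\|z\|\big]\le\mathbb P[\|z\|>2\sqrt d]+6d^2\eta=o(1).$$

On input $s'$, the removal map and the channel $y\sim\mathcal N(C_Ks',I-C_K^2)$ have the same output distribution. In the basis $(v_j)$, both have independent coordinates, whose laws agree by the definition of $\Gamma_\psi$. On input $s$, the two output distributions are therefore within $o(1)$ in total variation, for every $b$. So $\tilde s$ is accepted with probability $a(C_K)+o(1)$. With (4), this proves claim 1.

*Distortion.* On input $s'$, the squared distortion is a sum of $d$ independent terms of bounded variance. For $j\le m$, the mean is at most $\theta^3/2$ by Lemma 4. For $j>m$, it is $2-2\cos\theta_1\le\theta_1^2=\theta^3/2$. Chebyshev's inequality and the total variation bound prove claim 2. ∎

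## 5 Defense: Revealing the Boundary One Block at a Time

Inequality (2) suggests what a good detector should do. Each batch should expose about $d/R$ new axes and concede about $1/R$ in angle. We achieve this with blocks of axes whose tolerance bands grow wider. Later blocks then cannot affect a verdict until the adversary has learned about earlier ones.

### 5.1 Layered Detector

Use the sampler of [1], with Haar-random axes and an ideal PRC of radius $\delta<1/4$. Fix $\theta\in(0,\pi\delta)$ and put $p=\theta/\pi$. For an efficiently computable $R=o((d/\log d)^{1/3})$, set
$$n=R+1,\qquad \nu=(n^3\log d/d)^{1/6},\qquad m=\lceil\nu d/n\rceil,\qquad \Delta=\nu/n .$$
Since $\nu\to0$,
$$nm=o(d),\qquad n\Delta=o(1),\qquad m\Delta^2\ge\nu^{-3}\log d=\omega(\log d). \tag{5}$$
Fix disjoint blocks $B_1,\dots,B_n\subseteq[d]$ of size $m$. On input $y$, the detector proceeds as follows.

1. Compute $x_i=\operatorname{sign}\langle t_i,y\rangle$. Reject if the decoder rejects $x$.
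2. Recover the codeword. In a copy of $x$, flip the bits one after another until the decoder first rejects, and let $x'$ be the last accepted word. Reject if this never happens. Set $b_i=x_i'$ if flipping bit $i$ of $x'$ causes rejection, and $b_i=-x_i'$ otherwise.
3. Apply the *block rule*. Let $e_j$ be the fraction of $B_j$ on which $x$ and $b$ differ. Call block $j$ *decisive* if $|e_j-p|>j\Delta$. Reject if there is a decisive block and the one of largest index has $e_j>p$. Otherwise accept.

The detector is deterministic, stateless and efficient. It accepts only inputs that the decoder accepts, so it adds no false alarms.

### 5.2 Security Against Removal

**Lemma 5.** Fix vectors $u\ne0$ and $u'$ at angle $\psi$ in a space of dimension $d'\ge2$, and take a Haar-random orthonormal basis. Fix a set of at least $m$ coordinates and $\epsilon\in(0,1)$. Except with probability $O(e^{-cm\epsilon^2})$, the fraction of this set on which the signs of $u,u'$ differ is within $\epsilon$ of $\psi/\pi$. The constants are absolute.

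*Proof.* Let $G$ be a $d'\times2$ standard Gaussian matrix. Then $G(G^\top G)^{-1/2}$ is a uniform orthonormal pair. The coordinates of $u,u'$ are therefore distributed as $Gw,Gw'$, where $w,w'$ are the images under $(G^\top G)^{-1/2}$ of two fixed planar vectors at angle $\psi$.

By Bernstein's inequality, except with probability $O(e^{-cd'\epsilon^2})$, the matrix $G^\top G/d'$ is within a small multiple of $\epsilon$ of the identity. Then $|\angle(w,w')-\psi|\le\epsilon$.

The directions of the rows of $G$ are independent and uniform on the circle. The signs differ exactly when the direction lies in a union of at most two arcs, of total normalized length $\angle(w,w')/\pi$. This includes the case $u'=0$. The DKW bound holds for all arcs at once, which finishes the proof. ∎

**Theorem 2.** Assume an ideal PRC of radius $\delta<1/4$. Let $0<\theta<\pi\delta$, and let $R=o((d/\log d)^{1/3})$ be efficiently computable. With the sampler of [1], the layered detector is $R$-secure at angle $\theta$. Moreover, except with negligible probability, a rejected output of an $R$-batch adversary satisfies $\|\tilde s-s\|\ge(\sin\theta-o(1))\sqrt d$.

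*Proof.* A reduction that chooses the axes itself can run the whole experiment using the encoder and decoder as oracles. We may therefore replace them by their ideal versions. The samples are now independent standard Gaussians, independent of the axes. The codeword of a sample is its sign vector. Draw all samples and the adversary's coins in advance.

*Step 2 is correct.* Since $\delta<1/4$, all codewords are at pairwise distance more than $2\delta d+1$, except with negligible probability. The decoding balls are then disjoint and non-adjacent. Suppose $x$ lies in the ball of $b$. The word $-x$ does not, so the walk leaves this ball and is rejected as soon as it does. Thus $x'$ is at distance exactly $\lfloor\delta d\rfloor$ from $b$, and step 2 returns $b$.

*A truncated experiment.* Treat the adversary's final output as batch $n$. In the truncated experiment, a query $y$ in batch $r$ is answered without the decoder. It is accepted exactly when the block rule, restricted to $B_1,\dots,B_r$, accepts $y$ against the codeword of some issued sample.

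In this experiment, the queries of batch $r$ depend on the axes only through $B_1,\dots,B_{r-1}$. Let $Q_r$ project onto the span of the remaining axes. Given the samples, the coins and the first $r-1$ blocks of axes, the remaining axes are a Haar-random basis of the range of $Q_r$.

Apply Lemma 5, (5) and a union bound. Except with negligible probability, for every $r$, every sample $s$ and every query $y$ of batch $r$,
$$\big|e_j-\angle(Q_rs,Q_ry)/\pi\big|\le\Delta/2\qquad(r\le j\le n), \tag{6}$$
where $e_j$ is computed against the codeword of $s$. The same bound holds for the disagreement rate on all remaining axes together. Assume these events.

*The two experiments agree.* Fix such $r,s,y$. Suppose a block $j>r$ is decisive. Then $|e_j-p|>(r+1)\Delta$, while $|e_j-e_r|\le\Delta$. So block $r$ is decisive in the same direction. Hence the full and restricted block rules always give the same answer.

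If the restricted rule accepts, then $e_r\le p+r\Delta$. The overall disagreement rate is then at most
$$e_r+\Delta+nm/d\le p+o(1)<\delta .$$
So the decoder accepts, step 2 recovers the codeword of $s$, and the layered detector accepts. Conversely, if the layered detector accepts, the full rule accepts against some issued codeword, and so does the restricted rule. By induction on the batches, the two experiments have identical transcripts.

*Removal needs angle $\theta-o(1)$.* Let $s$ be the target and suppose $\tilde s$ is rejected. Then $e_n\ge p-n\Delta$, since otherwise block $n$ would force acceptance. By (6), $\angle(Q_ns,Q_n\tilde s)\ge\theta-o(1)$.

The projector $Q_n$ is independent of $s$ and has rank $(1-o(1))d$. So $\|s\|$ and $\|Q_ns\|$ are both $(1+o(1))\sqrt d$, except with negligible probability. For every $u\ge0$,
$$\|s-u\tilde s\|\ge\|Q_ns-uQ_n\tilde s\|\ge(\sin\theta-o(1))\|s\| .$$
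Taking $u=1$ gives the distance bound. Minimizing over $u$ gives $\angle(s,\tilde s)\ge\theta-o(1)$.

*Whitenoise succeeds.* View whitenoise of angle $\theta+\epsilon$ as a first-batch query, with one issued sample. Its angle to $s$ is $\theta+\epsilon+o(1)$, except with negligible probability. Since $Q_1=I$, (6) gives $e_1>p+\Delta$, and the query is rejected. ∎

## 6 Performance Analysis

### 6.1 The Exact Number of Batches

**Corollary 3.** Take the sampler of [1] with an ideal PRC of radius $\delta<1/4$. Let $0<\theta<\pi\delta$, and let $R(d)$ be efficiently computable. A stateless detector that is $R$-secure at angle $\theta$ exists if and only if
$$R=o\big((d/\log d)^{1/3}\big).$$

*Proof.* Theorem 2 gives one direction. Otherwise, there is $\kappa>0$ such that $R\ge\kappa(d/\log d)^{1/3}$ for infinitely many $d$.

Since $\theta<\pi/4$, we have $\theta^{3/2}/\sqrt2<0.63\,\theta<\sin\theta$. Choose a small $\epsilon$ with $(\theta+\epsilon)^{3/2}/\sqrt2<\sin(\theta-\epsilon)$. An $R$-secure detector rejects whitenoise of angle $\theta+\epsilon$. Apply Theorem 1 at this angle and average over the key. For infinitely many $d$, with probability $1-o(1)$, the output is rejected and $\|\tilde s-s\|<\sin(\theta-\epsilon)\|s\|$. Then $\angle(s,\tilde s)<\theta-\epsilon$, contradicting security. ∎

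### 6.2 Distortion

The exponent $3/2$ in Theorem 1 cannot be improved. For a constant $p\in(0,1/2)$, let the *idealized Hamming detector* accept when at most $pd$ signs differ from the original codeword. Whitenoise of angle $\psi$ flips signs independently with probability $\psi/\pi$, so it succeeds at any fixed angle above $\pi p$.

With high probability, fewer than $pd/2$ magnitudes are below $p/2$. Any removal then has squared distortion at least $p^3d/8$, even with knowledge of the key.

### 6.3 Overhead

The layered detector makes at most $2d+1$ decoder calls and needs no additional key material. The attack's learning phase is independent of the target, so it is run once per key. Its running time is a large polynomial whose degree depends on $\theta$ and $\kappa$.

We report no experiments. We claim neither a practical attack nor concrete security at the dimensions of current models.

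## 7 Discussion

### 7.1 Known Boundary Attack

The known boundary oracle of [1, Section 7.1] is passive. We read it as returning a fresh sample $s$, the point $s+\sigma\xi$ for a fixed noise level $\sigma$, and the verdict on that point.

**Corollary 4.** Consider the idealized Hamming detector with $p\in(0,1/2)$, and let $\sigma=\tan\pi p$. For any sign sampler, a ppt adversary with this oracle recovers all axes, up to order and sign, to any inverse-polynomial accuracy with probability $1-o(1)$.

*Proof.* After rescaling, the oracle returns probes at $C=(\cos\pi p)I$. For diagonal $C$, signs flip independently with probabilities $\arccos(C_{ii})/\pi$. By (1) with $P=E_{ii}$,
$$\ell_i\ge|t_i^\top Jt_i|=\frac{\mathbb P[\operatorname{Bin}(d-1,p)=\lfloor pd\rfloor]}{\pi\sin\pi p}=\Omega(d^{-1/2})$$
for every $i$. Apply Lemma 3 with $\tilde C=C$, and then Lemma 2. ∎

All outputs of this oracle can be generated in one batch. Under the assumptions of Theorem 2, the layered detector with $R=1$, which has two blocks, therefore provides the additional protection that [1] asked about.

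### 7.2 Scope of the Limit

Theorem 1 needs the magnitudes to be unavailable to the detector. It does not apply when they are derived from a recoverable seed [3], or when the provider stores the issued latents. It also does not cover detectors that change their behavior over time. Both theorems measure distortion in the latent space, and neither addresses inversion error.

## 8 Related Works

### 8.1 Watermarking with Detector Access

Attacks that learn a detection boundary from verdicts go back to sensitivity attacks [14, 15]. The closest works to ours are [1, 2, 3].

The defense in [2] already uses a small gap between two error thresholds so that one test masks another. Our detector extends that idea to many two-sided layers, without per-sample rotations. We rely on an ideal PRC and the angular measure, as [3] does, whereas [2] uses an ordinary PRC and $\ell_2$ budgets. We know of no earlier attack covering every stateless detector for this sampler, and of no earlier bound on the optimal number of batches.

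### 8.2 Sources of the Techniques

Staggered thresholds that reveal one hidden object per round come from Nemirovski's lower bound for parallel convex optimization [8], which also has a cube-root form. In that problem the exponent was later raised to $1/2$ [9]. Theorem 1 rules out such an improvement here.

Moment methods have recovered secret bases in cryptanalysis [11], and first-layer weights under structural assumptions on a neural network [12, 13]. Finding hidden coordinates by diagonalizing a random infinitesimal symmetry follows Kayal's approach to polynomial equivalence [10]. The map $\Gamma_\psi$ is the classical monotone coupling from optimal transport, applied separately to each sign.

## 9 Conclusion

For rotated sign-based watermarks built on an ideal PRC, and at angles below the code's tolerance, changing only the stateless detector preserves the whitenoise removal angle for $o((d/\log d)^{1/3})$ batches of queries, and for no larger number. Beyond that point, a stealthy polynomial-time attack matches whitenoise of angle $\theta$ at distortion $O(\theta^{3/2}\sqrt d)$, whichever code and stateless detector are used.
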